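\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\w}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rout}{\mathcal R_T^{\mathrm{out}}}
\newcommand{\Ravg}{\mathcal R_T^{\mathrm{avg}}}
\newcommand{\OO}{\mathcal O}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{The Minimax Rate of Expected Stationarity under\\
Generalized Smoothness and Generalized ABC Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam converges with high probability on $L_0$--$L_p$ smooth objectives for every
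$p<2$, even when the gradient variance grows like
$A(f-f^*)^{\rho_1}+B\|\nabla f\|^{\rho_2}+C$. In expectation, \citet{jin2026gen}
obtain a rate near $T^{-1/2}$ for $p<1$ and show that their calibration of Adam
can lose it for $p\ge1$. We determine what the best algorithm can do. Fix the
initial gap $\Delta$ and the class parameters, with $0<p<2$ and
$C,\rho_1,\rho_2>0$. Allow any randomized method that knows these parameters and
observes $T$ stochastic gradients. As $T\to\infty$, the minimax expected squared
gradient norm, over all dimensions, is governed by one number $b$. It equals $p$
if $B>0$ and $\rho_2\ge2$, and $p\min\{1,\rho_1/2\}\one_{\{A>0\}}$ otherwise. If
$b\le1$, the risk is $\sqrt{L_0\Delta(C+A\Delta^{\rho_1})/T}$ up to factors
depending only on $\rho_1$. If $b>1$, it is
$(1+o(1))(\Delta L_p\log b/\log T)^2$, and the lower bound holds in dimension
one. The rate $T^{-1/2}$ is attainable with high probability in both cases, so a
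guarantee in expectation can cost exponentially more queries. We also treat the
Hessian condition $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ with a nondecreasing
subquadratic $\ell$. There the expected average squared gradient over the queries
can be driven to zero uniformly if and only if $\int^\infty du/\ell(u)=\infty$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The convergence theory of stochastic gradient methods has moved beyond global
smoothness and bounded variance in two directions. Curvature may grow with the
gradient norm \citep{zhang2020,chen2023,li2023convex}, and the noise may grow
with the gradient norm and the function gap \citep{khaled2023}.
\citet{jin2026gen} combine the two. Their class has a curvature exponent $p<2$
and arbitrary noise exponents $\rho_1$ and $\rho_2$, and they prove that Adam
converges on all of it with high probability.

Their results in expectation are less complete. For $p<1$ they bound the expected
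average squared gradient by $\OO(d\log T/\sqrt T)$, up to a lower-order term. For
$1\le p<2$ and $\rho_2=3$ they prove a lower bound of order $T^{-1/3}$, and they
point out that it applies only to their Adam family. The restriction on $p$ could
therefore be a defect of Adam or a property of the problem. The question is not
specific to their work: the analyses we know for exponents above one are
high-probability analyses.

This paper settles the question for all exponents and all algorithms. At $p=1$
the loss is specific to the algorithm. For $p>1$ the answer depends on the noise,
and only two rates occur, $T^{-1/2}$ and $1/\log^2T$. Part of the boundary
between them is the curve $p\rho_1=2$. It comes from a feedback between the two
growth conditions. A steep piece of the objective, too narrow to be queried,
raises the function gap. The larger gap permits more noise, and that noise hides
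a larger gradient further on.

\paragraph{Contributions.}
We consider algorithms that know the class parameters and observe only stochastic
gradients. The parameters are fixed, $C>0$, and $T\to\infty$. The number $b$ is
defined in \eqref{eq:b}.
\begin{itemize}
\item \emph{The optimal polynomial rate for $b\le1$.} The minimax expected
squared gradient norm is of order $\sqrt{L_0\Delta(C+A\Delta^{\rho_1})/T}$. The
upper bound has no logarithm and no dimension factor. It covers $p=1$ with any
noise exponents, and every $p<2$ when $\rho_2<2$ and $p\rho_1\le2$.

\item \emph{An exact logarithmic rate for $b>1$.} The risk is asymptotic to
$(\Delta L_p\log b/\log T)^2$. Thus expected gradient norm $\varepsilon$ takes
$b^{(1+o(1))\Delta L_p/\varepsilon}$ queries. Under affine variance this happens
for every $p>1$, already for convex functions of one variable.

\item \emph{An exponential separation.} For all exponents, the rate $T^{-1/2}$
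holds outside an event of probability $\exp(-T^{1/3}/2)$. For $b>1$, no algorithm
can turn this into a polynomial rate in expectation.

\item \emph{The Hessian form of generalized smoothness.} For the subquadratic
$\ell$-smooth class of \citet{li2023convex}, we give a necessary and sufficient
condition for convergence in expectation. When $A=0$ and $\ell(u)/u$ is
eventually nondecreasing, we find the minimax rate of a single output for every
$\rho_2$.
\end{itemize}
The upper bounds use a robust minibatch descent method and make no claim about
Adam itself.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work and the sources of our tools.
Section~\ref{sec:prelim} defines the risks, the assumptions and the algorithm.
The theorems are in Section~\ref{sec:results}, and Section~\ref{sec:sketch}
explains the arguments. The appendices contain the complete proofs.

\section{Related Work}
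\label{sec:related}

The closest work is \citet{jin2026gen}, which builds on \citet{jin2026adam}. We
take the problem class from that paper. Its Theorem~4.2 and Proposition~4.2 are
the expectation bounds described above. High-probability results for curvature
exponents below two are given by \citet{li2023convex} for SGD, and by
\citet{li2023adam} and \citet{hong2024} for Adam with light-tailed noise. At
exponent one with affine variance, \citet{jin2021} bound the expected gradient
norm of normalized momentum and \citet{faw2023} analyze AdaGrad-Norm.
\citet{chen2023} treat exponents up to one. Polynomial complexity was therefore
known in parts of the region $b\le1$.

\citet{arjevani2023} prove the $\varepsilon^{-4}$ lower bound under smoothness
and bounded variance. Our $T^{-1/2}$ lower bound is a short reduction to their
theorem. \citet{crawshaw2025} prove lower bounds for particular adaptive methods
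under $(L_0,L_1)$-smoothness, and \citet{liang2026} study oracle complexity at
that exponent. \citet{wu2026} studies noise that grows with distance. To our
knowledge, neither the boundary $b=1$ nor a superpolynomial lower bound for all
algorithms has been shown for the present class.

Several ideas below have earlier sources. The staircase of \citet{jin2026gen}
makes Adam climb a steep slope on a rare event that dominates the expectation.
\citet{hutzenthaler2011} prove moment divergence of the Euler scheme by setting
doubly exponential growth against an exponentially small probability. Our change
of measure is the usual two-point argument of mean estimation, as in
\citet{devroye2016}. The vector median of means is from \citet{nemirovski1983}
and \citet{hsu2016}, and we combine confidence levels following
\citet{lepski1990} and \citet{devroye2016}. \citet{prasad2020} use robust means
inside gradient descent, and \citet{ghadimi2013} validate candidate outputs with
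fresh samples.

\section{Preliminaries}
\label{sec:prelim}

For a differentiable $f:\mathbb R^d\to\mathbb R$ with $f^*=\inf f>-\infty$, write
\[
G(x)=\|\nabla f(x)\|,\qquad \Psi(x)=1+f(x)-f^*,
\]
where the norm is Euclidean. Constants $c,c_1,c_2,\dots$, order symbols, and the
meaning of ``large $T$'' may depend on the class parameters and on fixed
auxiliary parameters. They never depend on $d$ or on the instance. The value of
$c>0$ may change from line to line.

\subsection{Analytic Assumptions}

Fix $\Delta,L_0,L_p,C,\rho_1,\rho_2>0$, $A,B\ge0$ and $p\in(0,2)$. We omit zero
exponents, since they only add constants to $L_0$ or $C$.

\begin{assumption}[Initial gap]\label{ass:gap}
The objective satisfies $f(0)-f^*\le\Delta$.
\end{assumption}

\begin{assumption}[$L_0$--$L_p$ smoothness]\label{ass:smooth}
The objective is $C^1$. With $r=1/L_p$,
\[
\|\nabla f(x)-\nabla f(y)\|\le\bigl(L_0+L_pG(x)^p\bigr)\|x-y\|
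\qquad\text{whenever }\|x-y\|\le r .
\]
\end{assumption}

\begin{assumption}[Generalized ABC variance]\label{ass:abc}
A query at $x$ returns a vector $g$, drawn with fresh randomness from a law that
depends only on $x$, such that $\E g=\nabla f(x)$ and
\[
\E\|g-\nabla f(x)\|^2\le V(x):=A\bigl(f(x)-f^*\bigr)^{\rho_1}+BG(x)^{\rho_2}+C .
\]
\end{assumption}

\citet{jin2026gen} impose the last bound on $\E\|g\|^2$, which implies
Assumption~\ref{ass:abc}. For $\rho_2=2$, our condition with coefficient $B$ is
theirs with coefficient $B+1$. \emph{Affine variance} means $A=0$, $B>0$ and
$\rho_2=2$.

In Section~\ref{sec:hessian} the following condition replaces
Assumption~\ref{ass:smooth}.

\begin{assumption}[$\ell$-smoothness]\label{ass:ell}
The gradient is locally Lipschitz and $\|\nabla^2f(x)\|\le\ell(G(x))$ almost
everywhere. Here $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing,
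and $\ell(u)=o(u^2)$ as $u\to\infty$. In this case we put $L_0=\ell(0)$.
\end{assumption}

\subsection{Algorithms and Risks}

An algorithm chooses query points $\w_1,\dots,\w_T$ and an output $\hat\w$. Each
is a measurable function of a random seed and the earlier replies. The algorithm
knows $T$, $d$ and the class parameters. Put
$\mathcal A_T=T^{-1}\sum_{t=1}^TG(\w_t)^2$ and
\[
\Rout=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\E\,G(\hat\w)^2,
\qquad
\Ravg=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\E\,\mathcal A_T .
\]
The second criterion is the one used for Adam by \citet{jin2026gen}. Returning a
uniformly chosen query point shows that $\Rout\le\Ravg$.

Our upper bounds use Algorithm~\ref{alg:main}. The median of means $M_j$ and the
refined estimate $\widetilde M$ are defined in Lemma~\ref{lem:mean}, and the
parameters are set in Appendix~\ref{app:formal}. To \emph{abort} means to spend
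all remaining queries at the origin. The run ends after $T$ queries, possibly in
the middle of a round.

\begin{algorithm}[ht]
\caption{Guarded descent}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} a mode, \textsc{continue} or \textsc{stop}; parameters
$m,j,H,\tau,s,P$, and $n$ in mode \textsc{continue}.
\State $x\gets0$.
\Loop
\State Query $x$ a total of $m$ times, and let $\hat h=M_j$ be computed from the
replies.
\State \textbf{Guard:} if more than half of these replies have norm above $H$,
abort.
\If{$\|\hat h\|>\tau$} \Comment{steep round}
\State $x^+\gets x-s\hat h/\|\hat h\|$.
\ElsIf{the mode is \textsc{stop}}
\State Spend all remaining queries at $x$.
\Else \Comment{flat round}
\State Query $x$ another $n$ times, and let $\tilde h=\widetilde M$ with radius
$2\tau$.
\State $x^+\gets x-\tilde h/(2L_0)$.
\EndIf
\State If moving to $x^+$ would make the total path length exceed $P$, abort.
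Otherwise $x\gets x^+$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Results}
\label{sec:results}

Define $\sigma^2=C+A\Delta^{\rho_1}$ and
\begin{equation}\label{eq:b}
b=\begin{cases}
p,&\text{if }B>0\text{ and }\rho_2\ge2,\\
p\min\{1,\rho_1/2\}\,\one_{\{A>0\}},&\text{otherwise.}
\end{cases}
\end{equation}

\begin{thm}[Minimax expected stationarity]\label{thm:main}
Consider the class given by Assumptions~\ref{ass:gap}--\ref{ass:abc}.
\begin{enumerate}
\item[(i)] If $b\le1$, there are numerical constants $c,c'>0$ such that, for all
large $T$,
\[
c\,2^{-\rho_1/2}\sqrt{\frac{L_0\Delta\sigma^2}{T}}
\le\Rout\le\Ravg\le
c'\,2^{\rho_1/2}\sqrt{\frac{L_0\Delta\sigma^2}{T}} .
\]
\item[(ii)] If $b>1$, then
\[
\lim_{T\to\infty}\Rout\log^2T=\lim_{T\to\infty}\Ravg\log^2T
=(\Delta L_p\log b)^2 .
\]
\end{enumerate}
\end{thm}

Table~\ref{tab:phases} lists the main special cases. In part~(i) the parameters
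$L_p$, $p$, $B$ and $\rho_2$ affect only how large $T$ must be. In part~(ii) the
sizes of $A$, $B$ and $C$ do not enter the limit. In particular, for $p>1$,
adding an arbitrarily small multiple of $\|\nabla f\|^2$ to a bounded variance
changes the rate from $T^{-1/2}$ to $1/\log^2T$.

\begin{table}[ht]
\centering
\caption{The two regimes of Theorem~\ref{thm:main}, for $0<p<2$. Displayed
coefficients are positive.}
\label{tab:phases}
\begin{tabular}{lll}
\toprule
Variance bound & Rate $T^{-1/2}$ & Rate $1/\log^2T$\\
\midrule
$C$, or $B\|\nabla f\|^{\rho_2}+C$ with $\rho_2<2$ & all $p$ & never\\
$A(f-f^*)+C$ & all $p$ & never\\
$A(f-f^*)^{\rho_1}+C$ & $p\le\max\{1,2/\rho_1\}$ & $p>\max\{1,2/\rho_1\}$\\
$B\|\nabla f\|^{\rho_2}+C$ with $\rho_2\ge2$ & $p\le1$ & $p>1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}[High-probability convergence for all exponents]\label{thm:hp}
Under Assumptions~\ref{ass:gap}--\ref{ass:abc}, for every value of $b$ and all
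large $T$, Algorithm~\ref{alg:main} in mode \textsc{continue} satisfies
\[
\PP\left(\mathcal A_T>c'\,2^{\rho_1/2}\sqrt{L_0\Delta\sigma^2/T}\right)
\le\exp(-T^{1/3}/2).
\]
\end{thm}

Hence $\OO(\varepsilon^{-4}+\log^3(1/\delta))$ queries give
$\mathcal A_T\le\varepsilon^2$ with probability $1-\delta$. When $b>1$, the
guarantee $\E\mathcal A_T\le\varepsilon^2$ needs
$b^{(1+o(1))\Delta L_p/\varepsilon}$ queries as $\varepsilon\to0$.

\subsection{Rate obstructions}

The logarithmic lower bound holds for every moment of the gradient norm.

\begin{proposition}[One-dimensional obstruction]\label{prop:lower}
Let $b>1$ and $q>0$. On the one-dimensional instances satisfying
Assumptions~\ref{ass:gap}--\ref{ass:abc},
\[
\liminf_{T\to\infty}\ (\log T)\inf_{\mathrm{algorithms}}\
\sup_{\mathrm{instances}}\bigl(\E|f'(\hat\w)|^q\bigr)^{1/q}\ge\Delta L_p\log b .
\]
If $B>0$ and $\rho_2\ge2$, this remains true when $f$ is required to be convex
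and the noise to satisfy $|g-f'(x)|\le1+|f'(x)|$ almost surely.
\end{proposition}

The $T^{-1/3}$ bound for Adam in \citet[Proposition~4.2]{jin2026gen} uses the
condition $\E\|g\|^2\le4G^3+1$. This condition implies
Assumption~\ref{ass:abc} with $V=4G^3+1$, and it is implied by that assumption
with $V=2G^3+1/2$. At $p=1$, their Adam family is therefore polynomially slower
than the minimax rate. For $p>1$, every algorithm has risk of order at least
$1/\log^2T$ under the same condition.

\subsection{The Hessian form of generalized smoothness}
\label{sec:hessian}

Under Assumption~\ref{ass:ell}, the gradient needs distance at least
\[
\Lambda(y)=\int_0^{e^y}\frac{du}{\ell(u)}
\]
to grow in norm from $0$ to $e^y$.

\begin{thm}[$\ell$-smooth objectives]\label{thm:ell}
Consider the class given by Assumptions~\ref{ass:gap}, \ref{ass:abc}
and~\ref{ass:ell}.
\begin{enumerate}
\item[(i)] $\Ravg\to0$ if and only if $\Lambda(\infty)=\infty$. Necessity holds
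already for convex objectives in dimension one with additive Gaussian noise. If
$A>0$, or if $B>0$ and $\rho_2\ge2$, the same condition is necessary and
sufficient for $\Rout\to0$.
\item[(ii)] If $A=0$, and $B=0$ or $\rho_2<2$, then $\Rout\asymp T^{-1/2}$.
\item[(iii)] Let $A=0$, $B>0$ and $\rho_2\ge2$, and let $\ell(u)/u$ be eventually
nondecreasing. Then
\[
\Rout\asymp T^{-1/2}+D_T^{-2},
\]
where $D_T=\Lambda(T)$ if $\rho_2=2$, and $D_T$ is the unique positive solution
of $D=\Lambda(T/D)$ if $\rho_2>2$.
\end{enumerate}
\end{thm}

For $\ell(u)=L_0+L_pu^p$ with $1<p<2$, part~(i) rules out any uniform convergence
of $\E\mathcal A_T$. For $\ell(u)=(1+u)\log^\kappa(e+u)$ with $0<\kappa<1$,
part~(iii) gives the rate $T^{-\min\{1/2,\,2(1-\kappa)\}}$ when $\rho_2=2$, and
$T^{-\min\{1/2,\,2(1-\kappa)/(2-\kappa)\}}$ when $\rho_2>2$. The rate $T^{-1/2}$
then survives exactly up to $\kappa=3/4$ and $\kappa=2/3$, respectively.

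\section{Proof Sketch}
\label{sec:sketch}

To reach gradient norm $\varepsilon$, an algorithm may have to travel a distance
$\Delta/\varepsilon$. This is $J=\Delta L_p/\varepsilon$ smoothness radii. When
$b>1$, the logarithm of the largest gradient that the oracle can conceal is
multiplied by $b$ over each radius. A concealed gradient can thus reach roughly
$\exp(b^J)$, while $T$ replies make the concealment unlikely only at the level
$\exp(-T^{1+o(1)})$. Equating $b^J$ with $T$ gives Theorem~\ref{thm:main}(ii).

\subsection{Upper Bounds}

\paragraph{Descent on a good event.}
Curvature and variance are bounded on the sublevel set $\{f-f^*\le2\Delta\}$.
Steep rounds there decrease $f$ by a definite amount, so they are few. In flat
rounds the gradient is $o(1)$, which removes $L_p$ and $B$ from the leading term.
The run has length $\OO(T^{1/4})$ and fails with probability at most
$\exp(-T^{1/3}/2)$. At $b=1$ the gradient can grow exponentially with distance,
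and the gap between the exponents $1/4$ and $1/3$ pays for this growth.

\paragraph{Moments outside the good event.}
Suppose $1\le b<p$. Within one radius of $x$, the value of $\Psi$ is at most a
constant times $\Psi(x)^bW^p$, where $W\ge1$ measures how far $G(x)$ exceeds
$\Psi(x)^{b/p}$. A large $W$ means that the gradient dominates the noise, so the
guard lets the run continue with probability at most $W^{-cm}$. This cancels the
factor $W^p$ in every moment up to order proportional to $m$. The $\mu$-th moment
of $\Psi$ after one more radius is then bounded by the $b\mu$-th moment before
it, up to a factor $c^\mu$. Iterating controls the function gap on all paths,
although the algorithm never observes a function value.

\subsection{Hard Instance}

\paragraph{A slope and a wall.}
The reference objective descends with slope $\varepsilon$ up to
$R\approx\Delta/\varepsilon$ and has exact gradients. A successful algorithm must
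sometimes output a point beyond $R$. The alternative objective is a wall whose
derivative grows doubly exponentially. If $\rho_2\ge2$ and $B>0$, its oracle can
return the reference gradient with constant probability at every point.

\paragraph{Hidden teeth.}
If the variance grows only with the function gap, the wall alone may be too easy
to detect. We add narrow triangular peaks to its derivative, in places that the
algorithm rarely queries. One radius after the derivative equals $G$, smoothness
allows a peak of height nearly $G^p$. The peak raises the gap to nearly $G^p$,
and the resulting noise conceals a derivative of nearly $G^{p\rho_1/2}$. The
process amplifies itself when $p\rho_1>2$.

\section{Conclusion}

Under $L_0$--$L_p$ smoothness and generalized ABC variance with $C>0$, a
polynomial rate in expectation is possible exactly when $b\le1$. The obstruction
for $b>1$ comes from exponentially rare events. It shows that high-probability
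statements are the appropriate form of guarantee in that range, and it does not
predict that typical runs fail. Our rates are asymptotic in $T$, and the
algorithm uses the class parameters. We do not address adaptation to unknown
parameters, the case $C=0$, or oracles that return exact function values.

\appendix

\section{Formal Results}
\label{app:formal}

Let $S=\{x:f(x)-f^*\le2\Delta\}$, and let $\bar G$ be the bound for $G$ on $S$
from Lemma~\ref{lem:local}. Put
\[
\bar\sigma^2=A(2\Delta)^{\rho_1}+B\bar G^{\rho_2}+C,\qquad
v=2\bigl(C+A(2\Delta)^{\rho_1}\bigr),\qquad c_0=2\cdot72^2 .
\]
Both modes of Algorithm~\ref{alg:main} use $H^2=32(\bar G^2+\bar\sigma^2)$ and
$s=1/\log^2T$. Mode \textsc{continue} computes $\widetilde M$ with variance
parameter $v$ and uses
\begin{equation}\label{eq:continue}
j=\lceil T^{1/3}\rceil,\quad m=\lceil T^{2/5}\rceil,\quad
n=\left\lceil\sqrt{\frac{c_0vT}{L_0\Delta}}\,\right\rceil,\quad
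\tau=\frac1{\log T},\quad P=T^{2/7}.
\end{equation}
Mode \textsc{stop} takes a fixed $\gamma\in(0,1)$ and a budget
$1\le P=\OO(\log T)$, and uses
\begin{equation}\label{eq:stop}
j=\lceil T^{1-\gamma/2}\rceil,\qquad m=\lceil T^{1-\gamma/4}\rceil,\qquad
\tau=(1+\gamma)\Delta/P .
\end{equation}

\begin{thm}[Descent on a good event]\label{thm:descent}
Assume Assumptions~\ref{ass:gap} and~\ref{ass:abc}, and either
Assumption~\ref{ass:smooth} or Assumption~\ref{ass:ell}. Let $T$ be large.
\begin{enumerate}
\item[(a)] In mode \textsc{continue}, with probability at least
$1-\exp(-T^{1/3}/2)$, the run does not abort, all queries lie in $S$, the path
has length $\OO(T^{1/4})$, and $\mathcal A_T\le8\sqrt{c_0vL_0\Delta/T}$.
\item[(b)] In mode \textsc{stop}, $\mathcal A_T\le(1+o(1))\tau^2$ with
probability at least $1-2Te^{-j}$.
\end{enumerate}
\end{thm}

\begin{thm}[Moments of the guarded path]\label{thm:guard}
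Assume Assumptions~\ref{ass:gap}--\ref{ass:abc}. Suppose every step of
Algorithm~\ref{alg:main} has length at most a deterministic $\bar s\le r/2$. Put
$\bar b=\max\{1,b\}$ and $J=1+\lfloor P/(r-\bar s)\rfloor$. There is a constant
$c$ such that, if $m\ge c\,\bar b^J$, then
\[
\E\max_{t\le T}G(\w_t)^4\le\exp\Bigl(c\sum_{i=0}^J\bar b^{\,i}\Bigr).
\]
\end{thm}

\section{Gradient growth and concentration tools}
\label{app:tools}

The first lemma collects standard estimates; compare
\citet[Appendix~C]{jin2026gen} and \citet{li2023convex}.

\begin{lemma}[Local bounds]\label{lem:local}
Under Assumption~\ref{ass:smooth}, with $\bar p=\max\{1,p\}$ and
$\|y-x\|\le r$,
\begin{gather}
G(x)\le c\,\Psi(x)^{1/(2-\bar p)},\label{eq:gap}\\
1+G(y)\le c(1+G(x))^{\bar p},\qquad
\Psi(y)\le\Psi(x)+c(1+G(x))^{\bar p}.\label{eq:near}
\end{gather}
Under Assumption~\ref{ass:ell}, for all $x$ and $y$,
\begin{equation}\label{eq:osgood}
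\int_{G(x)}^{G(y)}\frac{du}{\ell(u)}\le\|y-x\| .
\end{equation}
Under either assumption there are positive constants $\bar G,\bar L,\bar r,G_0$
such that $G\le\bar G$ on $S$ and
\begin{equation}\label{eq:descent}
f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\tfrac12\bar L\|z\|^2
\qquad(x\in S,\ \|z\|\le\bar r).
\end{equation}
If also $G(x)\le G_0$, then $\bar L$ may be replaced by $2L_0$.
\end{lemma}

\begin{proof}
Under Assumption~\ref{ass:smooth}, integration along a segment gives
\eqref{eq:descent} at every $x$, with radius $r$ and coefficient
$L_x=L_0+L_pG(x)^p$. This and the assumption itself give \eqref{eq:near}. A step
of length $\min\{r,G(x)/L_x\}$ against the gradient shows that
$2\Psi(x)\ge\min\{rG(x),G(x)^2/L_x\}$. This gives \eqref{eq:gap}, and the
remaining claims follow.

Under Assumption~\ref{ass:ell}, the Lipschitz constant of $\nabla f$ on a ball is
at most the supremum of $\ell(G)$ on that ball. Along a unit-speed segment, $G$
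is therefore absolutely continuous with derivative at most $\ell(G)$. This gives
\eqref{eq:osgood}. If $u>0$ and $G(x)\le u$, it follows that $G\le2u$ on the ball
of radius $u/\ell(2u)$ about $x$, and that $\nabla f$ is $\ell(2u)$-Lipschitz
there. Taking $u=G(x)$ and stepping against the gradient gives
$G(x)^2\le2\ell(2G(x))(f(x)-f^*)$. Since $\ell(u)=o(u^2)$, this bounds $G$ on
$S$. To finish, take $u=\bar G$, and then $u=G_0$ with $\ell(2G_0)\le2L_0$.
\end{proof}

We repeatedly use the following union bound. If $k$ independent events each have
probability at most $a$, then
\begin{equation}\label{eq:majority}
\PP(\text{at least $k/2$ of them occur})\le(4a)^{k/2}.
\end{equation}
For $a=1/32$ the right side is at most $e^{-k}$.

\begin{lemma}[Mean estimation]\label{lem:mean}
Let $g_1,\dots,g_N$ be i.i.d.\ with mean $h$ and $\E\|g_1-h\|^2\le\nu$.
\begin{enumerate}
\item[(a)] For $1\le j\le N$ there is an estimator $M_j$, not depending on $\nu$,
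with $\PP(\|M_j-h\|>24\sqrt{\nu j/N})\le e^{-j}$.
\item[(b)] Given $\nu$ and a radius $D\le\sqrt\nu$, there is an estimator
$\widetilde M$ with $\|\widetilde M\|\le D$ always, such that
$\E\exp\bigl(N\|\widetilde M-h\|^2/(c_0\nu)\bigr)\le e^2$ whenever $\|h\|\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Form $j$ block means, each from $\lfloor N/j\rfloor\ge N/(2j)$ samples. For
each block mean, take the smallest closed ball centered there that contains more
than half of the block means. Let $M_j$ be a center whose ball is smallest. Put
$a=8\sqrt{\nu j/N}$. By Chebyshev's inequality and \eqref{eq:majority}, with
probability at least $1-e^{-j}$ more than half of the block means lie within $a$
of $h$. The chosen ball then has radius at most $2a$ and contains one of them.
Hence $\|M_j-h\|\le3a$.

(b) Let $k$ be the least index such that $\|M_k-M_i\|\le48\sqrt{\nu i/N}$ for all
$k\le i\le N$. Let $\widetilde M$ be the projection of $M_k$ onto the ball of
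radius $D$ about the origin. If the bound in (a) holds for all $i\ge j$, then
$k\le j$ and $\|\widetilde M-h\|\le72\sqrt{\nu j/N}$. So
$Y=N\|\widetilde M-h\|^2/(72^2\nu)$ satisfies $\PP(Y>j)\le2e^{-j}$ for
$1\le j\le N$. Also $Y<N$ always, because $\|\widetilde M-h\|\le2\sqrt\nu$.
Therefore $\E e^{Y/2}\le e^{1/2}(1+2\sum_{j\ge1}e^{-j/2})<e^2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:hp}}
\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:descent}}

Put $\eta=24\bar\sigma\sqrt{j/m}$. In both modes, $\eta+s=o(\tau)$ and all step
lengths are $o(1)$. Call a round at $x$ \emph{regular} if $x\in S$, the guard
does not abort, and $\|\hat h-\nabla f(x)\|\le\eta$. On $S$ a reply has norm above
$H$ with probability at most $1/32$. By \eqref{eq:majority} and
Lemma~\ref{lem:mean}(a), a round that starts in $S$ fails to be regular with
conditional probability at most $e^{-m}+e^{-j}\le2e^{-j}$. Let $\mathcal E$ be the
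event that every round that starts in $S$ and completes its first $m$ queries is
regular. Then $\PP(\mathcal E^c)\le2Te^{-j}$.

In a regular steep round,
$\langle\nabla f(x),\hat h/\|\hat h\|\rangle\ge\|\hat h\|-\eta$. By
\eqref{eq:descent},
\begin{equation}\label{eq:steep}
f(x^+)-f(x)\le-s(\tau-\eta-\bar Ls/2)=-(1-o(1))s\tau .
\end{equation}

\paragraph{Mode \textsc{stop}.}
On $\mathcal E$, induction using \eqref{eq:steep} keeps all points in $S$. The
total length, including any proposed step, is at most
$\Delta/((1-o(1))\tau)<P$, so the run does not abort. It stops after at most
$P/s+1=\OO(\log^3T)$ rounds, at a point where $G\le\tau+\eta$. Hence
\[
\mathcal A_T\le(\tau+\eta)^2+\OO(m\log^3T/T)=(1+o(1))\tau^2 .
\]

\paragraph{Mode \textsc{continue}.}
In a regular flat round, $h=\nabla f(x)$ satisfies $\|h\|\le2\tau=o(1)$. For
large $T$ we therefore have $V(x)\le v$, $2\tau\le\sqrt v$, and
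\eqref{eq:descent} with coefficient $2L_0$. The last of these gives
\begin{equation}\label{eq:flat}
f(x^+)-f(x)\le\frac{\|\tilde h-h\|^2-\|h\|^2}{4L_0}.
\end{equation}
Let $X$ be the sum of $\|\tilde h-h\|^2$ over the completed regular flat rounds.
There are at most $T/n$ of them. Whether a round counts is decided before its
last $n$ queries, so Lemma~\ref{lem:mean}(b) and successive conditioning give
$\E\exp(nX/(c_0v))\le e^{2T/n}$. Except with probability $e^{-T/n}$,
\[
X\le3c_0vT/n^2\le3L_0\Delta .
\]
Intersect this event with $\mathcal E$. The failure probability is at most
$2Te^{-j}+e^{-T/n}\le\exp(-T^{1/3}/2)$.

We argue by induction over the completed rounds. Suppose all rounds so far
started in $S$, and add \eqref{eq:steep} and \eqref{eq:flat} over them. The next
proposed point has $f\le f(0)+3\Delta/4$, so it lies in $S$. Since $f\ge f^*$, the
same sum shows that there have been $\OO(\log^3T)$ steep rounds and that
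\[
\sum_{\text{flat rounds}}\|h\|^2\le7L_0\Delta .
\]
By Cauchy--Schwarz, the path including the proposed step has length at most
\[
\OO(s\log^3T)+\frac1{2L_0}\sqrt{\frac Tn\cdot2(7L_0\Delta+X)}=\OO(T^{1/4})<P .
\]
So the run does not abort, and the induction continues.

The steep rounds and a final incomplete round contribute
$\OO(m\log^3T+n\tau^2)=o(\sqrt T)$ to $T\mathcal A_T$. The completed flat rounds
contribute at most $7L_0\Delta(n+m)$. By \eqref{eq:continue},
$\mathcal A_T\le(7+o(1))\sqrt{c_0vL_0\Delta/T}$. \qed

\medskip
Since $v\le2^{1+\rho_1}\sigma^2$, part~(a) proves Theorem~\ref{thm:hp}.

\subsection{Proof of Theorem~\ref{thm:guard}}

Queries after an abort are at the origin, where $G\le\bar G$, so we ignore them.
Put $a_0=0$. Let $a_{i+1}$ be the first point visited after $a_i$ whose distance
from $a_i$ exceeds $r-\bar s$, if there is one. Generation $0$ is $\{a_0\}$.
Generation $i+1$ consists of the points visited after $a_i$, up to and including
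$a_{i+1}$ or until the run ends. All of them lie within $r$ of $a_i$. Reaching
each new $a_i$ uses more than $r-\bar s$ of the length budget, so the generations
beyond $J$ are empty.

\paragraph{The case $p\le1$ or $b=p$.}
Here $\bar b=\bar p$. Iterating the first inequality in \eqref{eq:near} gives
$\log(1+G)\le c\sum_{i\le J}\bar b^{\,i}$ at every visited point, on every path.

\paragraph{The case $p>1$ and $b<p$.}
By \eqref{eq:b}, either $B=0$ or $\rho_2<2$, and either $A=0$ or
$\rho_1\le2\bar b/p$. Put $\kappa=2-\rho_2$ if $B>0$, and $\kappa=2$ otherwise.
Define
\[
Q(x)=\frac{G(x)}{\Psi(x)^{\bar b/p}},\qquad
Q_0=\max\bigl\{1,\,2H,\,(16(A+B+C))^{1/\kappa}\bigr\},\qquad
W(x)=\max\Bigl\{1,\frac{Q(x)}{Q_0}\Bigr\}.
\]
Suppose $Q(x)\ge Q_0$. Since $G\ge Q$, each term of $V$ can be compared with
$G^2$, which gives
\[
V(x)/G(x)^2\le(A+B+C)\,Q(x)^{-\kappa}.
\]
A reply of norm at most $H$ differs from $\nabla f(x)$ by at least $G(x)/2$. By
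Chebyshev's inequality it has probability at most $4V(x)/G(x)^2$. Passing the
guard requires at least $m/2$ such replies, so \eqref{eq:majority} yields
\begin{equation}\label{eq:pass}
\PP(\text{the guard is passed at }x)\le W(x)^{-\kappa m/2}.
\end{equation}
This is trivially true when $Q(x)<Q_0$.

Let $Y_i$ be the maximum of $\Psi$ over generation $i$, with $Y_i=0$ if that
generation is empty. We have $(1+G)^p\le(2Q_0W)^p\Psi^{\bar b}$. If $a_i$ exists,
the second inequality in \eqref{eq:near} therefore gives, for some $c_1\ge1$,
\[
Y_{i+1}\le c_1\Psi(a_i)^{\bar b}\,W(a_i)^p\,
\one\{\text{the guard is passed at }a_i\}.
\]
The point $a_i$ is identified before it is queried, and $\Psi(a_i)\le Y_i$.
Conditioning on the past and applying \eqref{eq:pass}, we obtain
\begin{equation}\label{eq:recursion}
\E Y_{i+1}^{\mu}\le c_1^{\mu}\,\E Y_i^{\bar b\mu}
\qquad\text{whenever }0<p\mu\le\kappa m/2 .
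\end{equation}
Put $\mu_0=4/(2-p)$. If $m\ge2p\mu_0\bar b^J/\kappa$, we may apply
\eqref{eq:recursion} with $\mu=\mu_0,\mu_0\bar b,\dots,\mu_0\bar b^{\,i-1}$ for
any $i\le J$. Since $Y_0\le1+\Delta$,
\[
\E Y_i^{\mu_0}\le
c_1^{\mu_0(1+\bar b+\dots+\bar b^{\,i-1})}(1+\Delta)^{\mu_0\bar b^{\,i}} .
\]
By \eqref{eq:gap}, $G^4\le c\Psi^{\mu_0}$. Summing over $i\le J$ completes the
proof. \qed

\subsection{Upper bounds in Theorem~\ref{thm:main}}

Let $\mathcal B$ be the failure event in Theorem~\ref{thm:descent}. By
Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E[\mathcal A_T\one_{\mathcal B}]\le
\Bigl(\E\max_{t\le T}G(\w_t)^4\Bigr)^{1/2}\PP(\mathcal B)^{1/2}.
\end{equation}

If $b\le1$, use mode \textsc{continue}. Theorem~\ref{thm:guard} applies with
$\bar b=1$, $\bar s=\max\{s,\tau/L_0\}$ and $J=\OO(T^{2/7})$. The right side of
\eqref{eq:cs} is at most $\exp(\OO(T^{2/7})-T^{1/3}/4)=o(T^{-1/2})$. Together
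with Theorem~\ref{thm:descent}(a), this gives the upper bound in part~(i).

If $b>1$, use mode \textsc{stop} with
\[
P=\frac{(1-\gamma)\log T}{L_p\log b}.
\]
Take $\bar s=s$. Since $Ps\to0$, we have $J\le L_pP+2$ for large $T$, and hence
$\sum_{i\le J}b^i=\OO(T^{1-\gamma})=o(m)$. Theorem~\ref{thm:guard} applies, and
\eqref{eq:cs} is at most
$\sqrt{2T}\exp(\OO(T^{1-\gamma})-T^{1-\gamma/2}/2)=o(\tau^2)$. By
Theorem~\ref{thm:descent}(b),
\[
\limsup_{T\to\infty}\Ravg\log^2T\le
\Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)^2(\Delta L_p\log b)^2 .
\]
Letting $\gamma\downarrow0$ gives the upper bound in part~(ii).

\subsection{Lower bounds in Theorem~\ref{thm:main}}
\label{app:classical}

For part~(ii), use Proposition~\ref{prop:lower} with $q=2$. For part~(i) we use
\citet[Theorem~3]{arjevani2023} in the following form. There is a numerical $c>0$
such that, for all $L,\Delta',\sigma'>0$ and all large $T$, there is a dimension
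$d$ with this property. For every randomized algorithm with $T$ queries, there
are an $L$-smooth $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le\Delta'$ and an
unbiased oracle with variance at most $\sigma'^2$, for which
$\E\|\nabla F(\hat\w)\|\ge c(L\Delta'\sigma'^2/T)^{1/4}$.

Take $L=L_0$, $\Delta'=\Delta/2$ and $\sigma'^2=C+A(\Delta/2)^{\rho_1}$. Given an
algorithm in dimension $d+1$, feed it the replies $(g,0)$ and keep the first $d$
coordinates of its points. This is an algorithm in dimension $d$. Let $F$ be a
hard objective for it.

Let $\phi:\mathbb R\to\mathbb R$ be $L_0$-smooth, zero on $(-\infty,0]$, and have
infimum $-\Delta/2$. Put $f(x,y)=F(x)+\phi(y-y_0)$ with $y_0>0$. Let the oracle
return $(g,0)$ if $y\le y_0$, and the exact gradient otherwise. Since
$f-f^*\ge\Delta/2$ wherever $y\le y_0$, this instance satisfies
Assumptions~\ref{ass:gap}--\ref{ass:abc}. The new run agrees with the original
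one whenever all points of the latter, including the output, have last coordinate
at most $y_0$. Let $y_0\to\infty$. By monotone convergence and Jensen's
inequality, the worst-case risk is at least
$c^2\sqrt{L_0\Delta\sigma'^2/(2T)}$. Finally,
$\sigma'^2\ge2^{-\rho_1}\sigma^2$. \qed

\medskip
These objectives are globally $L_0$-smooth, so the same lower bound holds under
Assumption~\ref{ass:ell}.

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

We specify a one-dimensional objective by its derivative $h$ and put
$f(x)=\int_0^xh$.

\subsection{The reference instance}

For $R>0$, let $\varepsilon=\varepsilon(R)$ be the largest number in $(0,1]$ with
$\varepsilon R+\varepsilon^2/(2L_0)\le\Delta$. Then $R\,\varepsilon(R)\to\Delta$
as $R\to\infty$. Define
\begin{equation}\label{eq:reference}
h_0(x)=\min\bigl\{0,\ -\varepsilon+L_0(x-R)_+\bigr\}.
\end{equation}
This objective is convex and $L_0$-smooth, and its initial gap is at most
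$\Delta$. Write $\PP_0$ for the law of the run when the oracle returns $h_0$
exactly.

\begin{lemma}[Imitation]\label{lem:imitate}
Let a second objective have derivative $h_1$ and variance envelope $V_1$. Let
$\pi$ be a measurable function with $0\le\pi\le V_1/(V_1+(h_1-h_0)^2)$. There is
an oracle for $h_1$ satisfying Assumption~\ref{ass:abc} whose run law $\PP_1$
obeys
\[
\PP_1(\hat\w>R)\ge\E_0\Bigl[\one\{\hat\w>R\}\prod_{t=1}^T\pi(\w_t)\Bigr].
\]
If $\pi\le1/2$, its noise is at most $|h_1-h_0|$ in absolute value.
\end{lemma}

\begin{proof}
Return $h_0$ with probability $\pi$, and $h_1+\pi(h_1-h_0)/(1-\pi)$ otherwise.
If $\pi=1$, then $h_1=h_0$ and the reply is exact. If $\pi<1$, the mean is $h_1$
and the variance is $\pi(h_1-h_0)^2/(1-\pi)\le V_1$. The bound on the noise is
immediate. Given the seed, the reference run is deterministic, and the new oracle
reproduces it with probability at least $\prod_t\pi(\w_t)$.
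\end{proof}

Fix $\gamma\in(0,1)$ and $\beta\in(1,b)$, and take
\[
R=\frac{(1+\gamma)\,r\log T}{\log\beta}.
\]
If $\PP_0(\hat\w>R)<\gamma$, the reference instance gives
$\E_0|h_0(\hat\w)|^q\ge(1-\gamma)\varepsilon(R)^q$. We show below that, for large
$T$, every algorithm with
\begin{equation}\label{eq:travels}
\PP_0(\hat\w>R)\ge\gamma
\end{equation}
has $\E|f'(\hat\w)|^q\ge1$ on some other instance. The threshold for $T$ does not
depend on the algorithm. The limit inferior in the proposition is then at least
$(1-\gamma)^{1/q}\Delta L_p\log\beta/(1+\gamma)$. Letting $\gamma\downarrow0$ and
$\beta\uparrow b$ gives the result.

\subsection{The wall}

For a constant $x_0>r$ chosen below, define
\[
E(x)=\exp\bigl(\beta^{(x-x_0)/r}\bigr),\qquad
u(x)=L_0x_++(E(x)-e)_+,\qquad u_R(x)=u(\min\{x,R\}).
\]
The function $u$ is nondecreasing, and $E(x+t)=E(x)^{\beta^{t/r}}$. For
$x\ge x_0$ put $z=E(x-r)>1$. Then
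\[
E'(x)=\frac{\beta\log\beta}{r}\,z^\beta\log z,\qquad
u(x-r)\ge z+L_0(x_0-r)-e .
\]
Because $\beta<p$, we can fix $x_0$ so large that
\begin{equation}\label{eq:wall}
E'(x)\le\tfrac12L_p\,u(x-r)^p,\qquad u(x-r)\ge E(x-r)\qquad(x\ge x_0).
\end{equation}
We also have $1+u\le cE$ everywhere, and, for large $T$,
\begin{equation}\label{eq:height}
\log u(R)\ge\log E(R)=\beta^{-x_0/r}\,T^{1+\gamma}.
\end{equation}

Let $h_1\ge u_R$ be locally Lipschitz, zero on $(-\infty,0]$ and constant on
$[R,\infty)$. Suppose that
\begin{equation}\label{eq:sufficient}
|h_1'(t)|\le L_0+L_p\,u(t-r)^p\qquad\text{for almost every }t<R .
\end{equation}
If $|t-x|\le r$ and $t<R$, then $u(t-r)\le u_R(x)\le h_1(x)$. Integrating
\eqref{eq:sufficient} therefore verifies Assumption~\ref{ass:smooth}. The
corresponding objective $f_1$ has $f_1(0)=f_1^*=0$, so
Assumption~\ref{ass:gap} holds. By \eqref{eq:wall}, the function $u_R$ itself
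satisfies \eqref{eq:sufficient}.

\subsection{Variance that grows with the gradient}

Let $B>0$ and $\rho_2\ge2$, and take $h_1=u_R$. The objective is convex. Since
$V_1\ge c(1+h_1)^2$ and $|h_1-h_0|\le1+h_1$, Lemma~\ref{lem:imitate} applies with
a constant $\pi\in(0,1/2]$. The noise is then at most $1+h_1$. By
\eqref{eq:travels} and \eqref{eq:height},
\[
\E_1|h_1(\hat\w)|^q\ge\gamma\,\pi^Tu(R)^q\longrightarrow\infty .
\]
This proves the proposition in this case, including its last assertion.

\subsection{Variance that grows with the function gap}

In the remaining case $A>0$ and $b=p\rho/2$, where $\rho=\min\{\rho_1,2\}$.
Because $2\beta/\rho<p$, we can fix $a>0$ with
\[
\lambda:=\frac2\rho\,\beta^{1+2a/r}<p .
\]
Define $x_T$ by $E(x_T-r)=T^{2/(p-\lambda)}$. Then $x_T=\OO(\log\log T)$, and
$x_0\le x_T\le R-a$ for large $T$.

\paragraph{Placing the teeth.}
Let $y_k=x_T+ka$ for $k\ge0$. The \emph{cells} are the intervals $[y_k,y_{k+1}]$
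contained in $[x_T,R]$. Cut each cell into $N=\lceil2T/\gamma\rceil$ open slots of
width $w=a/N$. Let $U_i$ be the union of the $i$-th slots of all cells. The sets
$U_1,\dots,U_N$ are disjoint, and a run queries at most $T$ of them. Some $U=U_i$
is therefore queried with $\PP_0$-probability at most $T/N\le\gamma/2$. By
\eqref{eq:travels},
\begin{equation}\label{eq:miss}
\PP_0(\hat\w>R\text{ and no query lies in }U)\ge\gamma/2 .
\end{equation}
On the chosen slot of cell $k$, place a symmetric triangle of base $w$ and height
\[
Z_k=E(y_k+2a)^{2/\rho}=E(y_k-r)^\lambda .
\]
Let $h_1$ be $u_R$ plus these triangles.

\paragraph{Smoothness.}
For $t$ in cell $k$ we have $Z_k\le E(t-r)^\lambda$ and
$E(t-r)^{p-\lambda}\ge T^2$. For large $T$, the slope of the triangle thus
satisfies
\[
2Z_k/w\le\OO(T)\,E(t-r)^\lambda\le\tfrac12L_p\,E(t-r)^p .
\]
Together with \eqref{eq:wall}, this gives \eqref{eq:sufficient}.

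\paragraph{Imitation away from the teeth.}
Let $x\notin U$. Then $h_1(x)=u_R(x)$, so $|h_1(x)-h_0(x)|\le cE(x')$ with
$x'=\min\{x,R\}$. If $x\le x_T+a$, then $E(x')\le T^{\OO(1)}$ and $V_1(x)\ge C$.
If $x>x_T+a$, some cell $k$ satisfies $y_k+a\le x'\le y_k+2a$. Its triangle lies
to the left of $x$, and hence
\[
f_1(x)\ge\tfrac12wZ_k\ge\tfrac12w\,E(x')^{2/\rho}.
\]
Since $\rho\le\rho_1$,
\[
V_1(x)\ge\min\{A,C\}\,f_1(x)^\rho\ge c\,w^\rho E(x')^2 .
\]
In both cases $\pi=V_1/(V_1+(h_1-h_0)^2)$ is at least $T^{-c_2}$ at $x$, for a
constant $c_2$. Lemma~\ref{lem:imitate}, \eqref{eq:miss} and \eqref{eq:height}
now give
\[
\E_1|h_1(\hat\w)|^q\ge\frac\gamma2
\exp\bigl(q\beta^{-x_0/r}T^{1+\gamma}-c_2T\log T\bigr)\longrightarrow\infty .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:ell}}
\label{app:ell}

Let $\psi$ solve $\psi'=\ell(\psi)$ with $\psi(0)=0$, and put $\psi=0$ on
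$(-\infty,0]$. It reaches $e^y$ at $\Lambda(y)$. The reference objective
\eqref{eq:reference} satisfies Assumption~\ref{ass:ell}, because $L_0=\ell(0)$.

\subsection{The convergence criterion}

\paragraph{Sufficiency.}
Let $\Lambda(\infty)=\infty$. Run mode \textsc{stop} with $\gamma=1/2$ and a fixed
$P\ge1$. By \eqref{eq:osgood}, $G$ is bounded on the ball of radius $P$ about the
origin, uniformly over the class. Theorem~\ref{thm:descent}(b) then gives
$\limsup_T\Ravg\le(3\Delta/(2P))^2$. Let $P\to\infty$.

\paragraph{Necessity for the average.}
Let $R_0=\Lambda(\infty)<\infty$, and use \eqref{eq:reference} with $R=R_0+2$. Let
$h_M$ follow $\psi$ until it reaches $M$ and be constant afterwards. All these
objectives are convex. Give each of them additive $\mathcal N(0,C)$ noise.

If the reference run almost surely queries only points below $R_0$, its risk is
$\varepsilon(R)^2$. Otherwise there are $t\le T$ and $\eta>0$ such that the event
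\[
\{\w_1,\dots,\w_{t-1}\le R_0-\eta,\ \ \w_t\ge R_0\}
\]
has positive reference probability. For large $M$, $h_M=\psi$ on
$(-\infty,R_0-\eta]$, so the probability of this event under $h_M$ does not depend
on $M$. It is positive, since Gaussian laws with the same variance are mutually
absolutely continuous. On the event, $\mathcal A_T\ge M^2/T$. Letting
$M\to\infty$ makes the worst-case risk infinite. Thus
$\Ravg\ge\varepsilon(R)^2$ for every $T$.

\paragraph{Necessity for the output.}
Keep $R=R_0+2$ and use the exact reference oracle. If $\PP_0(\hat\w>R)=0$, the
risk is $\varepsilon(R)^2$. Otherwise choose $z\in[0,1]$ such that $R_0+z$ is not
an atom of any $\w_t$ under $\PP_0$. For some $\eta\in(0,1)$, it has positive
$\PP_0$-probability that $\hat\w>R$ and no query lies within $\eta$ of $R_0+z$.

Let $h_M$ follow $\psi(\cdot-z)$ until it reaches $M$. The function gap at that
point is $F_M=\int_0^Mu\,du/\ell(u)$, which tends to infinity because
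$\ell(u)=o(u^2)$. Put $K_M=M$ if $B>0$ and $\rho_2\ge2$. Otherwise $A>0$, and we
put $K_M=\min\{M,F_M^{\rho_1/2}\}$. Let $h_M$ then decrease according to
$h'=-\ell(h)$ until it reaches $K_M$, and stay constant afterwards.

Since $K_M\to\infty$, the length $\int_{K_M}^Mdu/\ell(u)$ of the descent tends to
zero. For large $M$, the function $h_M$ is therefore bounded independently of $M$
up to $R_0+z-\eta$, and it equals $K_M$ from $R_0+z+\eta$ on. On the latter
half-line, $V\ge c(1+K_M)^2$. Lemma~\ref{lem:imitate} applies with a $\pi$ that is
bounded below on both half-lines, uniformly in $M$. The risk is then at least a
fixed positive multiple of $K_M^2$, which is unbounded. Thus
$\Rout\ge\varepsilon(R)^2$ for every $T$. This proves part~(i).

\subsection{Lower bounds for the rates}

The term $T^{-1/2}$ comes from Appendix~\ref{app:classical}. Consider part~(iii).
If $\Lambda$ is bounded, then $D_T\asymp1$. In that case the previous paragraph
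gives the lower bound, and returning the origin gives the upper bound. From now
on, in part~(iii), $\Lambda$ is unbounded, so that $D_T\to\infty$.

The hypothesis on $\ell(u)/u$ gives $\ell(u)\ge c(1+u)$ and makes $\Lambda$
eventually concave. Hence $\Lambda(y)=\OO(1+y)$, and
$\Lambda(Ky)\asymp\Lambda(y)$ as $y\to\infty$ for each fixed $K>0$. Put
\[
y=T\quad\text{if }\rho_2=2,\qquad y=T/D_T\quad\text{if }\rho_2>2 .
\]
In both cases $D_T=\Lambda(y)$ and $y\ge c\sqrt T$.

Let $K\ge1$ be a constant. Use \eqref{eq:reference} with
$R=2\Lambda(Ky)+2/L_0$, so that $\varepsilon\asymp1/D_T$. For $z\in[0,R/2]$ define
$h^z$ as follows. It equals $-\varepsilon$ up to $z$, rises to $0$ with slope
$L_0$, follows a translate of $\psi$ up to $e^{Ky}$, and then stays constant. The
initial gap is at most $\Delta$, and $h^z=e^{Ky}$ on $[R,\infty)$.

Let $V^z$ be the variance envelope of this objective, and put
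$k_z=(h^z-h_0)^2/V^z$. Lemma~\ref{lem:imitate} applies with
$\pi=1/(1+k_z)\ge e^{-k_z}$, and
\[
k_z(x)\le c\,\one\{x>z\}\,(1+|h^z(x)|)^{2-\rho_2}.
\]
If $\rho_2=2$, then $\sum_tk_z(\w_t)\le cT$. If $\rho_2>2$, the constant part of
$h^z$ contributes at most $cTe^{-(\rho_2-2)y}=o(1)$ to this sum. On the rising
part, the displayed bound is a function of $x-z$ whose integral is at most
\[
c\Bigl(\frac1{L_0}+\int_0^\infty\frac{(1+u)^{2-\rho_2}}{\ell(u)}\,du\Bigr)<\infty .
\]
Averaged over $z\in[0,R/2]$, the rising part therefore contributes
$\OO(T/R)=\OO(T/D_T)$. In both cases some $z$ satisfies
$\E_0\sum_tk_z(\w_t)\le c_3y$, with $c_3$ independent of $K$. Take
$K=\max\{1,2c_3\}$.

If $\PP_0(\hat\w>R)<1/2$, the reference risk is at least $\varepsilon^2/2$.
Otherwise, by Markov's inequality, it has $\PP_0$-probability at least $1/4$ that
$\hat\w>R$ and $\sum_tk_z(\w_t)\le4c_3y$. The risk under $h^z$ is then at least
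$\frac14e^{-4c_3y}e^{2Ky}\ge\frac14$. Hence $\Rout\ge cD_T^{-2}$.

\subsection{Upper bounds for the rates}

Run mode \textsc{continue} with a horizon $T'\le T/2$ that tends to infinity, and
choose one of its query points $x$ uniformly. Test $x$ with the remaining queries.
Return $x$ if it is accepted, and the origin otherwise. We give tests with two
properties.
\begin{enumerate}
\item[(V1)] On the good event of Theorem~\ref{thm:descent}(a), $x$ is rejected
with conditional probability $o(T^{-1/2})$.
\item[(V2)] For every run, $G(x)^2\,\PP(\text{accept}\mid\text{run},x)\le c$.
\end{enumerate}
Since $G(0)\le\bar G$, these properties give
\begin{equation}\label{eq:validated}
\E\,G(\hat\w)^2\le\OO(T'^{-1/2})+\OO\bigl(e^{-T'^{1/3}/2}\bigr)+o(T^{-1/2})
=\OO(T'^{-1/2}).
\end{equation}

\paragraph{Part (ii).}
Take $T'=\lfloor T/2\rfloor$, and apply the guard at $x$ with the remaining
queries. Property (V1) follows from \eqref{eq:majority}. Since $A=0$, the proof of
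\eqref{eq:pass} works with $Q=G$. The acceptance probability is thus at most
$\min\{1,(Q_0/G(x))^{\kappa T/4}\}$, which gives (V2).

\paragraph{Part (iii).}
Let $k=\lfloor c_4y\rfloor$, where $c_4\in(0,1)$ is a small constant, and put
\[
P'=\int_{\bar G}^{e^{k/4}}\frac{du}{\ell(u)},\qquad
T'=\bigl\lfloor\min\{T/2,\ c_5P'^4\}\bigr\rfloor .
\]
Then $P'\le D_T$ and $P'\asymp D_T$. Choose $c_5$ so small that the path has
length at most $P'$ on the good event. Reject $x$ if the run aborted or its path
is longer than $P'$. Otherwise \eqref{eq:osgood} gives $G(x)^2\le e^{k/2}$. For
(V2) it now suffices that, whenever $G(x)$ exceeds some constant, $x$ is accepted
with probability at most $e^{-k}$.

If $\rho_2=2$, compute $M_k$ from all remaining queries at $x$, and accept if
$\|M_k\|\le2\bar G+1$. For small $c_4$, Lemma~\ref{lem:mean}(a) bounds the error
by $(1+G(x))/2$, except with probability $e^{-k}$. When this bound holds, the test
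accepts if $G(x)\le\bar G$ and rejects if $G(x)>4\bar G+3$. This gives (V1) and
(V2).

If $\rho_2>2$, put $r'=1/\ell(\bar G+3)$. The steps of the run have length $o(1)$.
We can therefore select $\OO(D_T)$ of its query points, starting at $0$ and ending
at $x$, with consecutive distances at most $r'$. Divide the remaining queries
equally among them. Each receives at least $cy$ queries, with $c$ independent of
$c_4$. Accept if $\|M_k\|\le\bar G+1$ at every selected point.

For small $c_4$, Lemma~\ref{lem:mean}(a) bounds the error by $1$ at any point with
$G\le\bar G+3$, except with probability $e^{-k}$. On the good event, the rejection
probability is thus at most $Te^{-k}$, which gives (V1). Now suppose
$G(x)>\bar G+2$. By \eqref{eq:osgood}, the first selected point with
$G>\bar G+2$ has $G\le\bar G+3$. The test at that point rejects except with
probability $e^{-k}$, which gives (V2).

In both cases $T'\asymp\min\{T,D_T^4\}$, and \eqref{eq:validated} yields
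$\Rout=\OO(T^{-1/2}+D_T^{-2})$. \qed

\end{document}
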